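# A Short Proof of Cubic Convergence for the Generalized Rayleigh Method for Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

## Section 1. Introduction

A few eigenvalues of a large real symmetric matrix $A$ can be approximated by restricting $A$ to a subspace $H$ of small dimension $p$. The accuracy is governed by the variation $V(H)$, which is the size of the part of $A$ that carries $H$ into its orthogonal complement. To improve $H$, one may apply a step of inverse iteration to each approximate eigenvector, with its Rayleigh quotient as the shift. The resulting vectors span a new subspace $\tilde H$.

In [9, Theorem 4.3], J. S. Vandergraft showed that

$$V(H)=O(\varepsilon)\quad\text{implies}\quad V(\tilde H)=O(\varepsilon^3), \tag{1.1}$$

where $A$ is fixed, multiple eigenvalues are allowed, and no shift is an eigenvalue. The error estimates of [9] lead up to this result, and we take it as the main theorem of that report. Its proof has four stages:

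1. A quoted perturbation theorem places the approximate eigenvectors within $O(\varepsilon)$ of true ones.
2. A second quoted theorem shows that the shifts are accurate to $O(\varepsilon^2)$.
3. An expansion in eigenvectors, with a separate case for multiple eigenvalues, places the new vectors within $O(\varepsilon^3)$ of eigenvectors.
4. This last estimate is converted back into a bound for the variation.

For $p=1$, cubic convergence goes back to Ostrowski [5]. Residual bounds in that case are commonly obtained by the same passage to eigenvector errors and back; see, for example, Jia [3, Section 2]. For general $p$, the method was studied again by Smit [8] and by Absil, Mahony, Sepulchre and Van Dooren [1], who proved local cubic convergence of the subspaces. Smit's argument, as presented in two-sided form in [2, Section 5], works near an invariant subspace whose eigenvalues are separated from the others. It matches approximate eigenvectors with true ones and then invokes the theorem for $p=1$.

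The proof given here makes no comparison with true eigenvectors. Let $x$ be a unit vector with Rayleigh quotient $\mu$ and residual $r$, and let $\lambda$ be an eigenvalue nearest to $\mu$. When the next iterate is suitably scaled and written as $x-w$, it satisfies the exact equation

$$(A-\lambda I)(x-w)=-(r^Tw)\,w. \tag{1.2}$$

Moreover, $w$ is the image of $r$ under a matrix of norm at most $4/d$, where $d$ is the least distance between distinct eigenvalues of $A$. The right side of (1.2) is therefore of third order in $r$. This observation replaces stages 1–3, and multiplicities do not enter into it. Using nothing beyond the diagonalization of symmetric matrices, we obtain (1.1) in the explicit form

$$V(\tilde H)\le \frac{16\,V(H)^3}{d\,\bigl(d-4V(H)\bigr)}\qquad\text{whenever } V(H)<d/4 .$$

Section 2 contains the definitions and a standard bound for the variation. Section 3 proves (1.2), and Section 4 applies it. The whole proof of (1.1) consists of Lemma 2.1, Lemma 3.1 and Theorem 4.1. The remaining statements are by-products of the same lemmas: the eigenvalue estimates of [9], convergence of the subspaces when the initial variation is at most $d/8$, and the rate given in [9] for the $p$-dimensional power method, whose hypothesis has to be corrected. Only real symmetric matrices and exact arithmetic are considered.

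## Section 2. Approximate Eigenvectors and the Variation

Let $A$ be a real symmetric $n\times n$ matrix. If $A$ is a multiple of $I$, every subspace is invariant and there is nothing to prove. Otherwise, let $d>0$ be the least distance between two distinct eigenvalues. We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $\|\cdot\|_F$ for the Frobenius norm. Recall that $\|C\|\le\|C\|_F$, and that $\|CD\|_F$ is bounded by both $\|C\|\,\|D\|_F$ and $\|C\|_F\|D\|$.

Let $H$ be a $p$-dimensional subspace of $\mathbb R^n$, and let $P$ be the orthogonal projection onto $H$. The next two definitions are equivalent to those of [9].

**Definition 2.1.** The *$H$-approximate eigenvalues* $\mu_1,\dots,\mu_p$ and *eigenvectors* $x_1,\dots,x_p$ of $A$ are those of the symmetric operator $PA$ on $H$. We take the $x_i$ to be orthonormal.

**Definition 2.2.** The *variation* of $H$ is $V(H)=\|(I-P)AP\|_F$. Equivalently, $V(H)=\|(I-P)AU\|_F$, where the columns of $U$ are any orthonormal basis of $H$.

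Since $PAx_i=\mu_ix_i$, we have $\mu_i=x_i^TAx_i$, and the residual $r_i=(A-\mu_iI)x_i$ equals $(I-P)Ax_i$. Hence

$$V(H)^2=\sum_{i=1}^p\|r_i\|^2. \tag{2.1}$$

The variation can also be bounded by means of a basis that is not orthonormal. Estimates of this kind are standard; compare [6, Chapter 11].

**Lemma 2.1.** Let $H$ be the column space of an $n\times p$ matrix $Y$ with $\|Yc\|\ge\sigma\|c\|$ for all $c$, where $\sigma>0$. Then $\dim H=p$, and for every $p\times p$ matrix $L$,

$$V(H)\le\sigma^{-1}\|AY-YL\|_F .$$

*Proof:* The columns of $Y$ are independent, so $YT$ has orthonormal columns for some $p\times p$ matrix $T$. From $\|c\|=\|YTc\|\ge\sigma\|Tc\|$ we get $\|T\|\le\sigma^{-1}$. Since $(I-P)Y=0$,

$$V(H)=\|(I-P)(AY-YL)T\|_F\le\sigma^{-1}\|AY-YL\|_F. \qquad\blacksquare$$

## Section 3. Error Estimates

We first examine one step of inverse iteration applied to a single vector. The residual need not be small.

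**Lemma 3.1.** Let $x$ be a unit vector such that $\mu=x^TAx$ is not an eigenvalue of $A$, and let $\lambda$ be an eigenvalue nearest to $\mu$. Put

$$r=(A-\mu I)x,\qquad y=(\lambda-\mu)(A-\mu I)^{-1}x,\qquad w=x-y .$$

Then

$$\|w\|\le\frac4d\,\|r\|,\qquad r^Tw=\mu-\lambda,\qquad (A-\lambda I)y=-(r^Tw)\,w. \tag{3.1}$$

*Proof:* By the definitions,

$$w=(A-\lambda I)(A-\mu I)^{-1}x=(A-\lambda I)(A-\mu I)^{-2}\,r. \tag{3.2}$$

The symmetric matrix multiplying $r$ has the eigenvalues $(t-\lambda)/(t-\mu)^2$, where $t$ runs over the eigenvalues of $A$. This quotient vanishes for $t=\lambda$. For any other $t$ we have $|t-\lambda|\le|t-\mu|+|\mu-\lambda|\le2|t-\mu|$, so its modulus is at most $4/|t-\lambda|\le4/d$. This proves the first assertion.

The second follows from $r^Tx=0$ and $r^Ty=(\lambda-\mu)x^Tx=\lambda-\mu$. Finally, the first equality in (3.2) gives $(A-\lambda I)y=(\lambda-\mu)w$, which is the third. $\blacksquare$

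The scaling of $y$ by $\lambda-\mu$ is taken from [9]. The relation $r^T(A-\mu I)^{-1}x=1$ also underlies the classical proof that the residuals in Rayleigh quotient iteration do not increase [6, Chapter 4]. The formula $r^Tw=\mu-\lambda$ has a counterpart in the Jacobi–Davidson method [7], where the correction leads to an exact eigenvector rather than to the next iterate.

**Remark 3.1.** The case in which $\mu$ is an eigenvalue is excluded in (1.1), but it is easily accommodated. Take $\lambda=\mu$, let $y$ be the orthogonal projection of $x$ onto the eigenspace of $\mu$, and again put $w=x-y$. Then $w$ is orthogonal to that eigenspace and $(A-\mu I)w=r$, so $\|w\|\le\|r\|/d$. Also $r^Tx=r^Ty=0$ and $(A-\lambda I)y=0$. Thus (3.1) remains true.

The eigenvalue estimates of [9, Theorems 3.1 and 3.5] now follow at once. The second is a weak form of the Kato–Temple inequality [4].

**Theorem 3.1.** If $\lambda_i$ is an eigenvalue of $A$ nearest to the $H$-approximate eigenvalue $\mu_i$, then

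$$|\lambda_i-\mu_i|\le V(H)\qquad\text{and}\qquad|\lambda_i-\mu_i|\le 4V(H)^2/d .$$

*Proof:* The number $|\lambda_i-\mu_i|$ is the smallest singular value of $A-\mu_iI$, so it is at most $\|r_i\|$. By (3.1) it is also at most $4\|r_i\|^2/d$. Now use (2.1). $\blacksquare$

## Section 4. Convergence of Methods for Finding Invariant Subspaces

If no $\mu_i$ is an eigenvalue of $A$, the subspace $\tilde H$ *obtained from $H$ by inverse iteration* is the span of

$$(A-\mu_iI)^{-1}x_i,\qquad i=1,\dots,p. \tag{4.1}$$

This is the method of [9]. So that the step is always defined, we replace the $i$-th vector by the projection in Remark 3.1 whenever $\mu_i$ is an eigenvalue. Vectors $x_i$ with the same shift undergo the same linear map, so $\tilde H$ does not depend on the basis of $H$-approximate eigenvectors chosen.

**Theorem 4.1.** Let $H$ be a $p$-dimensional subspace with $v=4V(H)/d<1$. Then $\tilde H$ has dimension $p$, and

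$$V(\tilde H)\le\frac{v^2}{1-v}\,V(H)=\frac{16\,V(H)^3}{d\,\bigl(d-4V(H)\bigr)}. \tag{4.2}$$

In particular, for fixed $A$, $V(H)=O(\varepsilon)$ implies $V(\tilde H)=O(\varepsilon^3)$.

*Proof:* Apply Lemma 3.1 (or Remark 3.1) to each $x_i$, obtaining $\lambda_i$, $y_i$ and $w_i$. Let $X$, $Y$, $W$ be the matrices with columns $x_i$, $y_i$, $w_i$, and let $L=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$. The columns of $Y=X-W$ span $\tilde H$. By (2.1) and (3.1), $\|W\|_F\le v$. Since $X$ has orthonormal columns,

$$\|Yc\|\ge(1-v)\|c\|\quad\text{for all }c .$$

By (3.1), the $i$-th column of $AY-YL$ is $-(r_i^Tw_i)w_i$, and $|r_i^Tw_i|\le V(H)\,v$. Hence

$$\|AY-YL\|_F\le V(H)\,v^2 .$$

Lemma 2.1 with $\sigma=1-v$ completes the proof. $\blacksquare$

The same argument gives the best possible leading constant. Write $V=V(H)<d/4$. By Theorem 3.1, every eigenvalue $t\ne\lambda_i$ satisfies $|t-\mu_i|\ge(1-V/d)\,|t-\lambda_i|$. The factor $4/d$ in (3.1) may therefore be replaced by $\kappa=d/(d-V)^2$, and (4.2) becomes

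$$V(\tilde H)\le\frac{\kappa^2V^3}{1-\kappa V}=\bigl(1+O(V/d)\bigr)\frac{V^3}{d^2}.$$

For comparison, let $A=\operatorname{diag}(0,d)$ and let $H$ be spanned by $(\cos\theta,\sin\theta)^T$, where $0<\theta<\pi/2$. Then $V=d\sin\theta\cos\theta$, and $\tilde H$ is spanned by $(\cos^3\theta,-\sin^3\theta)^T$. It follows that $V(\tilde H)=V^3/(d^2-3V^2)$. Thus neither the exponent $3$ nor the leading constant $d^{-2}$ can be improved in general.

Cubic convergence of the subspaces themselves, which is the form considered in [1] and [8], also follows. The limit need not be an isolated invariant subspace.

**Theorem 4.2.** Let $H_0$ be $p$-dimensional with $V(H_0)\le d/8$, and let $H_{k+1}=\tilde H_k$. Then the orthogonal projections $P_k$ onto $H_k$ converge to the orthogonal projection $P_*$ onto a $p$-dimensional invariant subspace, and

$$\|P_{k+1}-P_*\|_F\le C\,\|P_k-P_*\|_F^3 ,$$

where $C$ depends only on $\|A\|/d$.

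*Proof:* Put $v_k=4V(H_k)/d$, so that $v_0\le1/2$. By Theorem 4.1 and induction, each $H_k$ has dimension $p$ and $v_{k+1}\le2v_k^3\le v_k/2$. Let $X$ and $W$ be the matrices of the preceding proof for $H=H_k$. Then $(I-P_{k+1})X=(I-P_{k+1})W$, and so

$$\|P_{k+1}-P_k\|_F^2=2p-2\operatorname{tr}(P_kP_{k+1})=2\|(I-P_{k+1})X\|_F^2\le2v_k^2 .$$

Hence $P_k$ converges to an orthogonal projection $P_*$ of rank $p$, and $e_k=\|P_k-P_*\|_F\le2\sqrt2\,v_k$. Since $v_k\to0$, we have $(I-P_*)AP_*=0$. It follows that

$$(I-P_k)AP_k=(I-P_k)A(P_k-P_*)+(P_*-P_k)AP_* ,$$

so that $V(H_k)\le2\|A\|e_k$. Therefore $e_{k+1}\le4\sqrt2\,v_k^3\le4\sqrt2\,(8\|A\|/d)^3e_k^3$. $\blacksquare$

We turn finally to the other method of [9], the modified Erdelyi method. It produces the subspaces $H_k=A^kH_0$, where $H_0$ is spanned by $z,Az,\dots,A^{p-1}z$ for a starting vector $z$. Number the eigenvalues of $A$ by decreasing modulus, and suppose that

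$$|t_1|\ge\dots\ge|t_p|>|t_{p+1}|\ge\dots\ge|t_n|. \tag{4.3}$$

Let $S$ be the invariant subspace belonging to $t_1,\dots,t_p$, and put $q=|t_{p+1}/t_p|$. Theorem 4.2 of [9] asserts that $V(H_k)=O(q^k)$ whenever $z$ is not orthogonal to $S$.

Taken literally, this hypothesis is too weak. Let $A=\operatorname{diag}(3,2,1,-1)$, $p=2$ and $z=(1,0,1,1)^T$. For even $k$, the subspace $H_k$ is spanned by $(1,0,3^{-k},3^{-k})^T$ and $(0,0,1,2)^T$. Hence $V(H_k)\to4/5$ along the even integers, although $q=1/2$. Under the usual hypothesis for subspace iteration, the standard argument (compare [6, Chapter 14]) combines with Lemma 2.1 to give the asserted rate.

**Theorem 4.3.** Assume (4.3), and let $H_0$ be a $p$-dimensional subspace containing no nonzero vector orthogonal to $S$. Then $V(A^kH_0)=O(q^k)$.

*Proof:* In an orthonormal basis of eigenvectors, $A=\operatorname{diag}(L,N)$ with $L=\operatorname{diag}(t_1,\dots,t_p)$. By hypothesis, $H_0$ is the column space of a matrix $\binom{I}{G}$. Hence $A^kH_0$ is the column space of $Y=\binom{I}{G_k}$, where $G_k=N^kGL^{-k}$. Lemma 2.1 applies with $\sigma=1$ and gives

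$$V(A^kH_0)\le\|NG_k-G_kL\|_F\le2\|A\|\,\|G\|_F\,q^k. \qquad\blacksquare$$

For the span of $z,Az,\dots,A^{p-1}z$, the Vandermonde determinant shows that the hypothesis on $H_0$ holds exactly when $t_1,\dots,t_p$ are distinct and $z$ has a nonzero component along each of their eigenvectors.
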